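# The Least Marginal Likelihood of the Multinomial Logit Gaussian Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal likelihood of the multinomial logit Gaussian process has a known lower bound that involves only the number of observations, the number of classes and the prior variance. In this paper, we ask how small the marginal likelihood can really be, and for which data. The best bound per observation is the prior expectation of the geometric mean of the class probabilities. We then find the exact minimizer over all kernels and labels: a regular simplex in feature space with all labels equal. This holds at every sample size for two classes, and at every sufficiently large sample size for more classes. We also study the squared-exponential covariance function. Parity data in growing dimension attain the general bound asymptotically. In a fixed dimension, however, the worst log loss at large prior variance is at most three quarters of the general worst case, to leading order. For two classes, no smaller fraction is valid in all dimensions.

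**Keywords:** Gaussian process, probabilistic classification, multinomial logistic, marginal likelihood, Gaussian correlation inequality, regular simplex

## 1. Introduction

The marginal likelihood is the usual criterion for comparing Gaussian process classifiers. Its negative logarithm is also the cumulative log loss of Bayesian prediction. It has no closed form under the multinomial logistic likelihood, so bounds are valuable. Chai (2012, Theorem 10) has given one that depends on neither the inputs nor the labels. For $n$ observations, $C$ classes and independent latent functions of variance $\sigma^2$, it reads

$$\frac1n\log p(\mathbf y)\ge-\frac{C-1}{2}\left[2\sqrt{\frac{\sigma^2}{C}+\frac14}-\log\left(\sqrt{\frac{\sigma^2}{C}+\frac14}+\frac12\right)-1\right]-\log C. \tag{1}$$

In Chai's experiments, this exceeds an optimized mean-field bound for the related probit model, and it is proposed as a check on approximate inference.

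This paper addresses the extremal problem behind (1): *which kernel and labels make the marginal likelihood smallest, and what is its value there?* A natural guess is to repeat inputs with contradictory labels. For two classes and large $\sigma$, that gives only half of the worst log loss. We show that the minimizer is a regular simplex in feature space with a single label, and that the minimum is asymptotic to $\kappa\gamma^n$ for explicit constants $\kappa$ and $\gamma$.

Once the likelihood is suitably factorized, the inequality $p(\mathbf y)\ge\gamma^n$ follows from recent forms of the Gaussian correlation inequality (Nakamura and Tsuji, 2025; Courtade, 2026). These forms give neither the minimum nor the minimizer, which are our main results.

The simplex has negative correlations, while the squared-exponential covariance function has only positive ones. We show that this restriction does not improve the worst case per observation. Fixing the input dimension does improve it, whatever the length-scales are.

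### 1.1 Overview

Section 2 describes the model and gives the best bound of the form (1). Section 3 identifies the least likely data set. Section 4 treats the squared-exponential covariance function. Section 5 relates the results to earlier work, and Section 6 concludes with what is left open. The longer proofs are in the appendices.

### 1.2 Notation

Data are indexed by subscripts and classes by superscripts. The label $\mathbf y_i$ is one of the canonical basis vectors $\mathbf e^1,\dots,\mathbf e^C$ of $\mathbb R^C$. We write $H$ for the subspace of $\mathbb R^C$ whose entries sum to zero, and $k=C-1$ for its dimension.

An $n$-by-$n$ matrix $A$ acts on $\mathbf z\in H^n$ as $A\otimes I$, so $\mathbf z^{\mathrm T}A\mathbf z=\sum_{ij}A_{ij}\mathbf z_i^{\mathrm T}\mathbf z_j$. Its trace, determinant, spectral norm $\|A\|$ and Frobenius norm $\|A\|_F$ are those of the $n$-by-$n$ matrix. The principal submatrix on a set $S$ is $A_S$, and the one omitting index $i$ is $A_{-i}$. For $R\succeq0$, the centered Gaussian on $H^n$ with covariance $R\otimes I$ is $\mathcal N_R$, and its expectation is $\mathbb E_R$.

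## 2. Model and Data-independent Bound

We factorize the likelihood in Section 2.1, remove the labels and the correlations in Section 2.2, and state the bound in Section 2.3.

### 2.1 Model

The latent values $\mathbf f_1,\dots,\mathbf f_n\in\mathbb R^C$ are centered Gaussian with covariance $\sigma^2R\otimes I$. Here $\sigma>0$, and the Gram matrix $R$ is a correlation matrix, possibly singular. The likelihood is $p(\mathbf y_i|\mathbf f_i)=\exp(\mathbf y_i^{\mathrm T}\mathbf f_i)/\sum_c\exp f_i^c$. This is the setting of (1).

The likelihood depends only on the projection of $\mathbf f_i$ onto $H$, which we write as $\sigma\mathbf z_i$. Then $\mathbf z\sim\mathcal N_R$ and

$$p(\mathbf y_i|\mathbf f_i)=G(\mathbf z_i)\,e^{\sigma\mathbf t_i^{\mathrm T}\mathbf z_i},\qquad G(\mathbf z_i)\overset{\text{def}}{=}\frac1{\sum_c\exp\sigma z_i^c},\qquad \mathbf t_i\overset{\text{def}}{=}\mathbf y_i-\frac{\mathbf 1}{C}. \tag{2}$$

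The function $G$ is the geometric mean of the $C$ class probabilities. Its logarithm $\phi$ satisfies $0\prec-\nabla^2\phi\preceq(\sigma^2/2)I$ on $H$ (Böhning, 1992). Hence $F(\mathbf z)\overset{\text{def}}{=}\prod_iG(\mathbf z_i)$ is log-concave, and

$$\log F(\mathbf z+\mathbf m)\ge\log F(\mathbf z)+\mathbf m^{\mathrm T}\nabla\log F(\mathbf z)-\sigma^2\|\mathbf m\|^2/4. \tag{3}$$

For any $R\succeq0$, define

$$Q(R)\overset{\text{def}}{=}\mathbb E_RF,\qquad \mathrm d\mu_R\overset{\text{def}}{=}F\,\mathrm d\mathcal N_R/Q(R).$$

The distribution $\mu_R$ is invariant under permuting the classes at all inputs simultaneously. These permutations act irreducibly on $H$ and fix no non-zero vector. So $\mathbf z_i$ and $\nabla\phi(\mathbf z_i)$ have mean zero under $\mu_R$, and the covariance of $\mathbf z_i$ is a multiple of the identity. We call this *class symmetry*.

For $n=1$, let $\gamma=Q(1)$ and $\nu=\mu_1$, and let $vI$ be the covariance of $\nu$. We have $0<v<1$ because $G$ decreases strictly along rays from the origin. The two constants of this paper are

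$$\gamma=\mathbb E_{\mathbf f\sim\mathcal N(\mathbf 0,\sigma^2I)}\prod_{c=1}^Cp(\mathbf e^c|\mathbf f)^{1/C},\qquad \kappa\overset{\text{def}}{=}\left(\frac{e^{v-1}}{v}\right)^{k/2}>1.$$

### 2.2 Removing the Labels and the Correlations

**Lemma 1** *For every $R$ and $\mathbf y$,*

$$\log p(\mathbf y)\ge\log Q(R)+\frac{\sigma^2\,\mathbf t^{\mathrm T}R\mathbf t}{2+\sigma^2\|R\|}.$$

*If $R\mathbf t=\mathbf 0$, then $p(\mathbf y)=Q(R)$.*

**Proof** Equation 2 gives $p(\mathbf y)=\mathbb E_R[Fe^{\sigma\mathbf t^{\mathrm T}\mathbf z}]$, which proves the second claim. Translating the Gaussian by $\mathbf m=\eta\sigma R\mathbf t$ gives

$$p(\mathbf y)=e^{(\eta-\eta^2/2)\sigma^2\mathbf t^{\mathrm T}R\mathbf t}\;\mathbb E_R\left[F(\mathbf z+\mathbf m)e^{(1-\eta)\sigma\mathbf t^{\mathrm T}\mathbf z}\right].$$

By (3), Jensen's inequality under $\mu_R$ and class symmetry, the expectation is at least $Q(R)e^{-\sigma^2\|\mathbf m\|^2/4}$. Now use $\|R\mathbf t\|^2\le\|R\|\,\mathbf t^{\mathrm T}R\mathbf t$ and take $\eta=2/(2+\sigma^2\|R\|)$. ■

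The next lemma is deduced from the theorem of Royen (2014) in Appendix B.2.

**Lemma 2** *Fix $i$, and let $R_\tau$ be the correlation matrix $R$ with the off-diagonal entries of row and column $i$ multiplied by $\tau\in[0,1]$. Then $Q(R_\tau)$ is non-decreasing in $\tau$. Consequently*

$$Q(R)\ge\gamma\,Q(R_{-i}),\qquad Q(R)\ge Q\big(I+\tau(R-I)\big).$$

### 2.3 The Best Bound

For $n\ge2$, the Gram matrix of the regular simplex is

$$R^*\overset{\text{def}}{=}\frac{nI-\mathbf 1\mathbf 1^{\mathrm T}}{n-1}.$$

Let $p_n^*$ be its marginal likelihood when all labels are equal, and let $p_1^*=1/C$. Lemma 1 gives $p_n^*=Q(R^*)$. The following is proved in Appendix B.3.

**Proposition 3** *As $n\to\infty$, we have $p_n^*/\gamma^n\to\kappa$. Moreover, the law of $(\mathbf z_1,\dots,\mathbf z_4)$ under $\mu_{R^*}$ converges to $\nu^{\otimes4}$.*

**Theorem 4** *Every $R$ and $\mathbf y$ satisfy $p(\mathbf y)\ge\gamma^n$. Conversely, there is $M=M(C,\sigma)$ such that every $\mathbf y$ has a correlation matrix $R$ with $p(\mathbf y)\le M\gamma^n$.*

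**Proof** Lemmas 1 and 2 give $p(\mathbf y)\ge Q(R)\ge Q(I)=\gamma^n$. For the converse, let $R$ be block diagonal, with one regular simplex for each class present. Then $p(\mathbf y)$ is the product of the $p_m^*$ over the class sizes $m$. Take $M=(\sup_mp_m^*/\gamma^m)^C$, which is finite by Proposition 3. ■

**Remark 5** *Thus $\log\gamma$ is the best possible right side in (1), even if the labels are known. Chai obtains (1) by bounding the expected log-likelihood under the prior, which is $\mathbb E\log G$. The best constant is $\log\mathbb EG$. For large $\sigma$, the right side of (1) is asymptotic to $-k\sigma/\sqrt C$. In contrast, dominated convergence and the Dirichlet integral give*

$$\gamma\sim\frac{\Gamma(1/C)^C}{\sqrt C\,(2\pi\sigma^2)^{k/2}},\qquad\text{so}\qquad\log\gamma=-k\log\sigma+O(1). \tag{4}$$

## 3. The Least Likely Data Set

We now determine the minimum exactly.

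### 3.1 Two Classes

For $C=2$, let the margin $u_i$ be the latent value of the observed class minus that of the other class. Then $p(\mathbf y)=\mathbb E\prod_is(u_i)$, where $s(u)=1/(1+e^{-u})$. In Section 2.1, every margin has variance $2\sigma^2$. The next theorem needs only a bound on the average variance, so it also covers non-stationary priors and correlated latent functions.

**Theorem 6** *Let $C=2$ and $n\ge2$. Let the margins be centered Gaussian with any covariance $\Sigma$ such that $\operatorname{tr}\Sigma\le2n\sigma^2$. Then $p(\mathbf y)\ge p_n^*$, with equality if and only if $\Sigma=\Sigma^*\overset{\text{def}}{=}2\sigma^2R^*$.*

**Proof** Suppose that $\Sigma$ is non-singular. Decrease all its off-diagonal entries by a common amount until it first becomes singular. This must happen, since $\mathbf 1^{\mathrm T}\Sigma\mathbf 1$ would otherwise become negative. The trace is unchanged. All mixed second derivatives of $\prod_is(u_i)$ are positive, so $p(\mathbf y)$ strictly decreases, by Gaussian interpolation (Appendix A.1). It therefore suffices to treat singular $\Sigma$.

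Averaging over $\mathbf u$ and $-\mathbf u$ gives

$$p(\mathbf y)=\mathbb E\,\frac{\cosh(\mathbf 1^{\mathrm T}\mathbf u/2)}{\prod_i2\cosh(u_i/2)}\ge\mathbb E\prod_i\frac1{2\cosh(u_i/2)}, \tag{5}$$

with equality if and only if $\Sigma\mathbf 1=\mathbf 0$. A Pólya–Gamma variable $\omega>0$ satisfies $\mathbb Ee^{-\omega u^2/2}=1/\cosh(u/2)$ (Polson et al., 2013). Let $\Omega$ be diagonal, with independent copies of $\omega$ as entries. Integrating over $\mathbf u$ shows that the right side of (5) is $2^{-n}\mathbb E\det(I+\Sigma\Omega)^{-1/2}$.

Let $e_j$ denote the $j$th elementary symmetric function of the eigenvalues of a matrix. Since $\det(I+\Sigma\Omega)=\sum_S\det\Sigma_S\det\Omega_S$, its average over permutations of the entries of $\Omega$ is

$$\sum_{j=0}^n\binom nj^{-1}e_j(\Sigma)\,e_j(\Omega). \tag{6}$$

The matrix $\Sigma$ has at most $n-1$ non-zero eigenvalues, with sum at most $2n\sigma^2$. The matrix $\Sigma^*$ has $n-1$ equal non-zero eigenvalues with exactly this sum. Maclaurin's inequality gives $e_j(\Sigma)\le e_j(\Sigma^*)$ for all $j$. So (6) is at most its value for $\Sigma^*$, which is $\det(I+\Sigma^*\Omega)$ by permutation invariance. Convexity of $x^{-1/2}$ now gives

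$$p(\mathbf y)\ge2^{-n}\,\mathbb E\det(I+\Sigma^*\Omega)^{-1/2}=p_n^*.$$

Equality requires $\Sigma\mathbf 1=\mathbf 0$ and $e_j(\Sigma)=e_j(\Sigma^*)$ for all $j$. Together these force $\Sigma=\Sigma^*$. ■

In the model of Section 2.1, equality means that $R_{ij}=-1/(n-1)$ for distinct inputs of the same class and $R_{ij}=1/(n-1)$ for inputs of different classes. So the minimizer is unique up to flipping a label together with its feature vector.

### 3.2 More Than Two Classes

For $C\ge3$, the function $G$ is not even, so it is not a scale mixture of centered Gaussians. A different argument is needed.

**Theorem 7** *For every $C\ge3$ and $\sigma>0$, there is $n_0$ with the following property. For $n\ge n_0$, every correlation matrix $R$ and every $\mathbf y$ satisfy*

$$p(\mathbf y)\ge p_n^*,$$

*with equality if and only if $R=R^*$ and all labels are equal.*

The proof is in Appendix C, and it has two parts. The first is global. For a data set to compete with the simplex, the label term in Lemma 1 must stay bounded, which forces an eigenvalue of $R$ towards zero. This eigenvalue alone raises $Q(R)$ by the factor $\kappa$, which leaves no room for any other correlation. Hence $R$ approaches $R^*$. The second part shows that $R^*$ is the strict minimizer in a neighbourhood whose size does not shrink with $n$.

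**Corollary 8** *For every $C\ge2$ and $\sigma>0$, we have $\min_{R,\mathbf y}p(\mathbf y)=(\kappa+o(1))\gamma^n$ as $n\to\infty$.*

## 4. The Squared-exponential Covariance Function

In this section, $R_{ij}=\exp(-\|\mathbf x_i-\mathbf x_j\|^2/2\vartheta^2)$ for inputs in $\mathbb R^d$ and a length-scale $\vartheta$. Separate length-scales for the coordinates can be absorbed into the inputs.

### 4.1 Growing Dimension

The *parity data* of order $m$ have $n=C^m$ observations, one for each $\mathbf a\in\{1,\dots,C\}^m$. The input is $(\mathbf e^{a_1},\dots,\mathbf e^{a_m})$, and the class is $\sum_ja_j$ modulo $C$. The following is proved in Appendix B.4.

**Theorem 9** *For the parity data with $e^{-1/\vartheta^2}=m^{-2/3}$, we have $n^{-1}\log p(\mathbf y)\to\log\gamma$ as $m\to\infty$.*

Hence the constant $\gamma$ cannot be improved for this covariance function, even with balanced classes.

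### 4.2 Fixed Dimension

By (4), the general worst-case log loss per observation is $k\log\sigma+O(1)$. The next two theorems, proved in Appendix D, show that the leading coefficient changes in a fixed dimension.

**Theorem 10** *Let $\sigma\ge1$ and $0<\epsilon<1$. For all inputs in $\mathbb R^d$, all length-scales and all labels,*

$$\frac1n\log p(\mathbf y)\ge-k\left[\frac{3+\epsilon}4\log\sigma+\frac d4\log\frac1\epsilon\right]-M_C,$$

*where $M_C$ depends only on $C$.*

**Theorem 11** *Let $C=2$. Let $\mathcal L_d(\sigma)$ be the supremum of $-n^{-1}\log p(\mathbf y)$ over all data sets in $\mathbb R^d$ and all length-scales. Then*

$$\frac34-\frac1{12d}\le\liminf_{\sigma\to\infty}\frac{\mathcal L_d(\sigma)}{\log\sigma}\le\limsup_{\sigma\to\infty}\frac{\mathcal L_d(\sigma)}{\log\sigma}\le\frac34.$$

For comparison, take widely separated inputs, each observed once with each label. Every pair contributes $\mathbb E[s(u)s(-u)]$, which is of order $1/\sigma$. These contradictory data give the coefficient $1/2$. Theorem 11 gives at least $2/3$ already on the real line. Theorem 10 shows that a coefficient above $3/4$ needs a dimension of order at least $\log\sigma$.

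## 5. Related Work

Table 1 lists the data-independent bounds that we know for this model. Kakade et al. (2006) bound the regret of Gaussian process prediction through the curvature of the log-likelihood. Their argument, with the zero function as comparator and the curvature bound of Böhning (1992), gives the first row. It has the correct order in $\sigma$, but it decreases linearly in $C$. Chai's bound has the correct order in $C$, but it decreases linearly in $\sigma$.

| Source | Lower bound on $n^{-1}\log p(\mathbf y)$ | Attained |
|---|---|---|
| Argument of Kakade et al. (2006) | $-\log C-\frac k2\log(1+\sigma^2/2)$ | No |
| Chai (2012) | Equation 1 | No |
| Correlation inequality with (2) | $\log\gamma$ | As $n\to\infty$ (Theorem 4) |
| Theorems 6 and 7 | $n^{-1}\log p_n^*$ | Exactly |

Table 1: Data-independent bounds. The last row requires $n\ge n_0$ when $C\ge3$.

Royen (2014) has proved the Gaussian correlation inequality for symmetric convex sets. Nakamura and Tsuji (2025) have extended it to centered sets and functions, and Courtade (2026, Corollary 2) has given a form with an exponential tilt. Given (2), the first claim of Theorem 4 is a case of that form. We argue through Lemma 2 because Theorem 7 needs the monotonicity. Our proof of the lemma uses the rotation of two independent copies, as in Milman (2025) and Mulgund (2026a). Conditioning on a zero sum together with a local limit theorem, as in Proposition 3, is a classical device that has also been used by Ammari (2026).

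The closest exact results are those of Mulgund (2026a,b), who has resolved the weak simplex conjecture and shown that $R^*$ minimizes the probability that standard Gaussians all lie below one common threshold. The binary logistic likelihood corresponds instead to independent random thresholds, and Theorem 6 constrains only the trace. In Theorem 7, each factor depends on a vector, and the labels are optimized too. Our proofs do not use Mulgund's theorems. Gaussian scale mixtures have been used for other extremal problems by Eskenazis et al. (2018). We know of no earlier counterpart to Theorems 10 and 11.

## 6. Conclusion and Discussion

We have found the best data-independent bound for the multinomial logit Gaussian process, and the data set that is least likely. The constant $\gamma$ is a single $(C-1)$-dimensional integral, so it can replace (1) as a check on approximate inference. For the squared-exponential covariance function, the worst case depends on how the input dimension compares with $\log\sigma$.

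Two points are not settled. First, the $n_0$ in Theorem 7 is not explicit. We conjecture that the inequality holds for all $n\ge2$, as it does for two classes. Second, Theorem 11 determines the coefficient only in the limit of large $d$. Its value in a given dimension is open, and so is the sharpness of Theorem 10 for $C\ge3$.

## Appendix A. Mathematical Preliminaries

This appendix states the known results on which the proofs rely.

### A.1 Gaussians and Log-concavity

1. *Gaussian interpolation* (see Slepian, 1962). If $h$ is smooth with bounded derivatives, the derivative of its Gaussian expectation as the covariance moves in direction $\Delta$ is $\frac12\mathbb E\operatorname{tr}(\Delta\nabla^2h)$.
2. Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973).
3. The centered Gaussian measure of a symmetric convex set is non-increasing in the covariance (Anderson, 1955).
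4. For standard Gaussian $\mathbf w$ and a symmetric set $\mathcal E$, translation and Jensen's inequality give $P(\mathbf w\in\mathcal E+\mathbf m)\ge e^{-\|\mathbf m\|^2/2}P(\mathbf w\in\mathcal E)$.
5. Under a density $e^{-U}$ with $\nabla^2U\succ0$, we have $\operatorname{Var}h\le\mathbb E[\nabla h^{\mathrm T}(\nabla^2U)^{-1}\nabla h]$ (Brascamp and Lieb, 1976).
6. Log-concave densities that converge weakly to a continuous density converge uniformly (Cule and Samworth, 2010).

**Theorem 12** *(Royen, 2014; see also Latała and Matlak, 2017). Let $(\mathbf u,\mathbf w)$ be centered Gaussian, and multiply the cross-covariance of $\mathbf u$ and $\mathbf w$ by $\tau\in[0,1]$. If $A$ and $B$ are bounded, even and log-concave, then $\mathbb E[A(\mathbf u)B(\mathbf w)]$ is non-decreasing in $\tau$.*

The cited proofs establish this monotonicity for indicators of symmetric boxes. The stated form follows by approximating symmetric convex sets with intersections of slabs and integrating over level sets.

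### A.2 The Euler–Jacobi Formula

The Newton polytope of a Laurent polynomial is the convex hull of its exponents. Its face polynomial in direction $\boldsymbol\xi$ keeps the terms whose exponents maximize the inner product with $\boldsymbol\xi$.

**Theorem 13** *(Khovanskii, 1978). Let $P_1,\dots,P_d$ be Laurent polynomials in $\boldsymbol\zeta\in(\mathbb C\setminus\{0\})^d$ with $d$-dimensional Newton polytopes. Suppose that their common zeros are simple, and that for every $\boldsymbol\xi\ne\mathbf 0$ their face polynomials have no common zero in this domain. If $\mathbf j\in\mathbb Z^d$ is interior to the sum of the polytopes, then the sum of $\boldsymbol\zeta^{\mathbf j}/\det(\zeta_b\,\partial P_a/\partial\zeta_b)$ over the common zeros vanishes.*

## Appendix B. Bounds

This appendix proves Lemma 2, Proposition 3 and Theorem 9.

### B.1 Translations

**Lemma 14** *For $R,R'\succeq0$ and $\mathbf m\in H^n$,*

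$$e^{-\sigma^2\|\mathbf m\|^2/4}\le\frac{\mathbb E_RF(\mathbf z+\mathbf m)}{Q(R)}\le1,\qquad e^{-k\sigma^2\operatorname{tr}R'/4}\le\frac{Q(R+R')}{Q(R)}\le1.$$

**Proof** The first lower bound follows from (3), Jensen's inequality and class symmetry. The first ratio is log-concave in $\mathbf m$, and its gradient at zero vanishes by class symmetry. So it is at most one. For the second ratio, average over $\mathbf m\sim\mathcal N_{R'}$ and use Jensen's inequality again. ■

The last upper bound is a centered version of Anderson's inequality; compare Milman et al. (2026, Lemma 1.13).

### B.2 Proof of Lemma 2

Let $\mathbf g=\nabla\log F(\mathbf z)$, and define the quadratic form $D(\mathbf g)=\sum_{j\ne i}R_{ij}\mathbf g_i^{\mathrm T}\mathbf g_j$. Gaussian interpolation gives

$$\frac{\mathrm d}{\mathrm d\tau}Q(R_\tau)=\mathbb E_{R_\tau}[F\,D(\mathbf g)]. \tag{7}$$

Take independent $\mathbf z,\mathbf z'\sim\mathcal N_{R_\tau}$, and let $\mathbf g'=\nabla\log F(\mathbf z')$. The vectors $\mathbf u=(\mathbf z+\mathbf z')/\sqrt2$ and $\mathbf w=(\mathbf z-\mathbf z')/\sqrt2$ are also independent with this law.

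For fixed $\mathbf u$, the function $F(\mathbf z)F(\mathbf z')$ is a product of bounded, even, log-concave functions of the $\mathbf w_j$. Its logarithmic gradient in $\mathbf w$ is $(\mathbf g-\mathbf g')/\sqrt2$. Apply Theorem 12 to $\mathbf w_i$ and the remaining $\mathbf w_j$, compute the derivative as in (7), and average over $\mathbf u$. This gives

$$\mathbb E\big[F(\mathbf z)F(\mathbf z')\,D(\mathbf g-\mathbf g')\big]\ge0.$$

The cross terms vanish, because $\mathbb E[F\mathbf g]=\mathbf 0$ by class symmetry. What remains is $2Q(R_\tau)$ times (7), so (7) is non-negative.

The first consequence is the case $\tau=0$. For the second, apply the factor $\sqrt\tau$ at each index in turn. ■

### B.3 Proof of Proposition 3

Let $\lambda=n/(n-1)$. Then $\mathcal N_{R^*}$ is the law of $n$ independent $\mathcal N(\mathbf 0,\lambda I)$ vectors in $H$, conditioned on a zero sum. Let $q_m$ be the density of $n^{-1/2}\sum_{i\le m}\mathbf z_i$ when the $\mathbf z_i$ are independent with the one-point law $\mu_\lambda$. Bayes' rule gives

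$$Q(R^*)=Q(\lambda)^n\,(2\pi\lambda)^{k/2}\,q_n(\mathbf 0).$$

The laws $\mu_\lambda$ are centered and converge to $\nu$ with all moments. By the central limit theorem and log-concavity, $q_n$ and $q_{n-4}$ converge uniformly to the density of $\mathcal N(\mathbf 0,vI)$. Hence $(2\pi\lambda)^{k/2}q_n(\mathbf 0)\to v^{-k/2}$.

Differentiating the Gaussian density shows that $\log Q(\lambda)$ has derivative $k(v-1)/2$ at $\lambda=1$. So $(Q(\lambda)/\gamma)^n\to e^{k(v-1)/2}$, which proves the first claim.

The density of $(\mathbf z_1,\dots,\mathbf z_4)$ under $\mu_{R^*}$, relative to $\mu_\lambda^{\otimes4}$, is $q_{n-4}(-n^{-1/2}\sum_{i\le4}\mathbf z_i)/q_n(\mathbf 0)$. This tends to one pointwise, and Scheffé's lemma gives the second claim. ■

### B.4 Proof of Theorem 9

Let $\varrho=m^{-2/3}$. The Gram matrix is the $m$th Kronecker power of the $C$-by-$C$ matrix $(1-\varrho)I+\varrho\mathbf 1\mathbf 1^{\mathrm T}$. The $\mathbf t_i$ sum to zero when one coordinate of $\mathbf a$ runs over its values. Hence $R\mathbf t=(1-\varrho)^m\mathbf t$, and $\mathbf t^{\mathrm T}R\mathbf t=o(n)$. Also,

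$$\|R-I\|_F^2=n\big[(1+k\varrho^2)^m-1\big]=o(n).$$

Let $R'$ be the positive part of $I-R$. Then $R+R'\succeq I$ and $\operatorname{tr}R'\le\sqrt n\|R-I\|_F=o(n)$. Two applications of Lemma 14 give $Q(R)\le e^{o(n)}Q(R+R')\le e^{o(n)}\gamma^n$. Since $F\le1$, Hölder's inequality gives, for $0<\epsilon<1$,

$$p(\mathbf y)\le Q(R)^{1-\epsilon}\exp\big(\sigma^2\mathbf t^{\mathrm T}R\mathbf t/2\epsilon\big)\le\gamma^{(1-\epsilon)n}e^{o(n)}.$$

Let $m\to\infty$ and then $\epsilon\to0$. Theorem 4 supplies the matching lower bound. ■

## Appendix C. Proof of Theorem 7

Throughout this appendix, constants may depend on $C$ and $\sigma$. For a correlation matrix $R$ of order $n$, let

$$L(R)=\log Q(R)-n\log\gamma,\qquad r_i^2=\sum_{j\ne i}R_{ij}^2.$$

Lemma 2 says that $L\ge0$, and that $L$ does not increase when points are deleted or when $R$ is shrunk towards $I$. Since $R^2\preceq\|R\|R$, we have $r_i^2\le\|R\|$.

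Let $\theta=1-v$ and $\chi(x)=x-\log(1+x)$. Then $\log\kappa=\frac k2\chi(-\theta)$, and $\chi(x)\ge x^2/(2+2|x|)$ for $x>-1$.

### C.1 Many Weak Correlations

**Lemma 15** *Consider a sequence of symmetric matrices $E$ with zero diagonal. Suppose that $\|E\|_F$ is bounded, that $I+E\succeq\epsilon I$ for a fixed $\epsilon>0$, and that $\max_i(E^2)_{ii}\to0$. If $x_j$ are the eigenvalues of $E$, then*

$$L(I+E)\ge\frac k2\sum_j\chi(\theta x_j)-o(1).$$

**Proof** Let $B=I-(I+E)^{-1}$ and $W=\frac12\mathbf z^{\mathrm T}B\mathbf z$. Taking the ratio of the Gaussian densities gives

$$e^{L(I+E)}=\det(I+E)^{-k/2}\,\mathbb Ee^W,$$

where the $\mathbf z_i$ are now independent with law $\nu$. We have $B\prec I$, $B^2\preceq E^2/\epsilon^2$ and $0\preceq E-B\preceq E^2/\epsilon$. So $\|B\|_F$ and $\sum_i|B_{ii}|$ are bounded, while $\max_i(B^2)_{ii}$ and $\sum_iB_{ii}^2$ tend to zero.

Let $W'$ be the same quadratic form in independent $\mathcal N(\mathbf 0,vI)$ vectors. In both $W$ and $W'$, the diagonal terms sum to $\frac12kv\operatorname{tr}B$ plus an error that vanishes in mean square.

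For the off-diagonal terms, we use Lindeberg's replacement (see Rotar', 1979). Their sum is affine in each $\mathbf z_i$, and the two laws share their first two moments. For a bounded test function $\psi$ with three bounded derivatives, replacing the $i$th vector therefore changes the expectation by $O((B^2)_{ii}^{3/2})$. These errors sum to $o(1)$, so $\mathbb E\psi(W)-\mathbb E\psi(W')\to0$.

For $a=1$ and $a=v^{-1/2}$, the quantity $\mathbb Ee^{aW'}=\det(I-avB)^{-k/2}$ is bounded above and away from zero. This is because $avB\preceq\sqrt v\,I$, and $\operatorname{tr}B$ and $\|B\|_F$ are bounded. Hence $e^{W'}$ is uniformly integrable. Take $0\le\psi\le\exp$ with $\psi=\exp$ on $(-\infty,T]$, and let $T$ grow. This gives

$$\mathbb Ee^W\ge(1-o(1))\det(I-vB)^{-k/2}.$$

Finally, $(I+E)(I-vB)=I+\theta E$, and $-\log\det(I+\theta E)=\sum_j\chi(\theta x_j)$ because $\operatorname{tr}E=0$. ■

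### C.2 One Strongly Correlated Point

**Lemma 16** *For every $M$, there is $c_0>0$ such that $\|R\|\le M$ implies*

$$L(R)\ge L(R_{-i})+\log(1+c_0r_i^6).$$

**Proof** Let $\mu$ be the distribution proportional to $\prod_{j\ne i}G(\mathbf z_j)\,\mathrm d\mathcal N_R$. Let $b$ be the density of $\mathbf z_i$ under $\mu$, relative to the standard Gaussian. By class symmetry, $\mathbf z_i$ has mean zero and some covariance $v_bI$ under $\mu$.

Given $\mathbf z_i$, the prior mean of $\mathbf z_j$ is $R_{ij}\mathbf z_i$. Lemma 14, applied to the conditional covariance, gives

$$b(\mathbf 0)\,e^{-\sigma^2M\|\mathbf z_i\|^2/4}\le b(\mathbf z_i)\le b(\mathbf 0).$$

Since $b$ has Gaussian mean one, $b\le e^{k\sigma^2M/4}$.

With $R_\tau$ as in Lemma 2, the ratio $Q(R_\tau)/(\gamma Q(R_{-i}))$ is the expectation of the product of $G/\gamma$ and $b$, evaluated at two standard Gaussian vectors with correlation $\tau$. Expand both functions in Hermite polynomials. The terms of degree one vanish, and both functions are bounded, so

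$$\frac{Q(R_\tau)}{\gamma Q(R_{-i})}=1+\frac k2(1-v)(1-v_b)\tau^2+O(\tau^3), \tag{8}$$

uniformly over $\|R\|\le M$.

We next bound $v_b$. Let $W$ be block diagonal, with blocks $W_j=-\nabla^2\phi(\mathbf z_j)$ for $j\ne i$ and $W_i=0$. Write $\mathbf z=R^{1/2}\mathbf w$ with $\mathbf w$ standard Gaussian under the prior. The Brascamp–Lieb inequality for $\mathbf w$ gives

$$\operatorname{Cov}_\mu\mathbf z\preceq\mathbb E_\mu\,R^{1/2}(I+R^{1/2}WR^{1/2})^{-1}R^{1/2}\preceq R-\frac{R\,(\mathbb E_\mu W)\,R}{1+\sigma^2M/2}.$$

In particular, $\|\mathbf z_j\|^2\le2k$ with probability at least one half. Since $-\nabla^2\phi$ is continuous and positive definite, $\mathbb E_\mu W_j\succeq c_1I$ for $j\ne i$, with $c_1>0$. The $i$th diagonal block of the last display then gives $1-v_b\ge c_2r_i^2$, with $c_2>0$.

In (8), take $\tau$ to be a sufficiently small constant multiple of $r_i^2$. Lemma 2 completes the proof. ■

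### C.3 Competitors Approach the Simplex

Take any sequence of data sets with $n\to\infty$ and $p(\mathbf y)\le p_n^*$. To prove Theorem 7, it suffices to show that eventually all labels are equal and $R=R^*$. Lemma 1 and Proposition 3 give

$$L(R)+\frac{\sigma^2\,\mathbf t^{\mathrm T}R\mathbf t}{2+\sigma^2\|R\|}\le\log\kappa+o(1). \tag{9}$$

*Step 1: $\|R-I\|_F$ is bounded.* Suppose that it diverges along a subsequence. Fix $M>0$, and let $\tau=M/\|R-I\|_F$ and $E=\tau(R-I)$. Then $\|E\|_F=M$, $I+E\succeq(1-\tau)I$, and

$$(E^2)_{ii}\le\tau^2\|R\|\le\tau^2+\tau M\to0.$$

Lemmas 2 and 15 give $L(R)\ge k\theta^2M^2/(4+4M)-o(1)$. This contradicts (9) for large $M$. It follows that $\|R\|$ is bounded, and then (9) shows that $\mathbf t^{\mathrm T}R\mathbf t$ is bounded.

*Step 2: $\max_ir_i\to0$ and $\mathbf t^{\mathrm T}R\mathbf t\to0$.* Delete a point with the largest $r_i$, and all points with $r_i^2>n^{-1/2}$. By Step 1, this deletes $O(\sqrt n)$ points. Let $R'$ and $\mathbf t'$ be what remains.

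The triangle inequality gives $\mathbf t'^{\mathrm T}R'\mathbf t'=O(\sqrt n)$, whereas $\|\mathbf t'\|^2\sim nk/C$. So the least eigenvalue of $R'$ tends to zero. Lemmas 2 and 15, with $E=(1-\epsilon)(R'-I)$, give

$$\liminf L(R')\ge\frac k2\chi\big(-(1-\epsilon)\theta\big).$$

Letting $\epsilon\to0$ gives $\liminf L(R')\ge\log\kappa$. By Lemmas 16 and 2,

$$L(R)\ge L(R')+\log\big(1+c_0\max_ir_i^6\big).$$

Comparison with (9) proves both claims.

*Step 3: only one eigenvalue departs from one.* Let $x_1\le x_2\le\cdots$ be the eigenvalues of $R-I$. By Step 2, $x_1\to-1$, and Lemma 15 applies to $E=(1-\epsilon)(R-I)$. With (9), it gives

$$\limsup\sum_{j\ge2}\chi\big((1-\epsilon)\theta x_j\big)\le\chi(-\theta)-\chi\big(-(1-\epsilon)\theta\big).$$

The $x_j$ are bounded, so letting $\epsilon\to0$ gives $\sum_{j\ge2}x_j^2\to0$. Let $\mathbf w$ be a unit eigenvector for $x_1$. Then $\|R-(I-\mathbf w\mathbf w^{\mathrm T})\|_F\to0$, and eventually $R\succeq\frac12(I-\mathbf w\mathbf w^{\mathrm T})$.

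*Step 4: the labels agree.* Let $T$ be the $n$-by-$C$ matrix with rows $\mathbf t_i^{\mathrm T}$. Steps 2 and 3 give $\|T-\mathbf w\mathbf w^{\mathrm T}T\|_F\to0$, so the second singular value of $T$ tends to zero. For $C\ge3$, two different labels give two linearly independent rows. These would bound that singular value below by a positive constant. Hence all labels are eventually equal.

It follows that $\mathbf t^{\mathrm T}R\mathbf t=(k/C)\mathbf 1^{\mathrm T}R\mathbf 1$, and that $\|\mathbf w-\mathbf 1/\sqrt n\|\to0$ for a suitable sign of $\mathbf w$. Therefore

$$\rho\overset{\text{def}}{=}\mathbf 1^{\mathrm T}R\mathbf 1\to0,\qquad\|R-R^*\|_F\to0.$$

### C.4 Strict Minimality near the Simplex

We continue with the same sequence. Let $\Pi=I-\mathbf 1\mathbf 1^{\mathrm T}/n$ and $\lambda=n/(n-1)$, so that $R^*=\lambda\Pi$. Define

$$R_0=\Pi R\Pi,\qquad\Delta=R_0-R^*,\qquad\delta=\|\Delta\|_F\to0.$$

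We have $\Delta\mathbf 1=\mathbf 0$ and $\Delta_{ii}=\rho/n^2-2(R\mathbf 1)_i/n$. Since $\|R\mathbf 1\|^2\le\|R\|\rho$,

$$\operatorname{tr}\Delta=-\rho/n,\qquad\sum_i\Delta_{ii}^2=O(\rho/n^2). \tag{10}$$

Eventually, $\mathcal N_{R_0}$ and $\mathcal N_{R^*}$ have the same support. Their log density ratio is

$$\ell=-\frac k2\log\det(I+\Delta/\lambda)+\frac12\mathbf z^{\mathrm T}B\mathbf z,\qquad B=(R^*)^+-R_0^+=\frac\Delta{\lambda^2}-\frac{\Delta^2}{\lambda^3}+\cdots,$$

where $+$ denotes the pseudo-inverse. For $a\in[0,1]$, let $\mathbb E^a$ be the expectation under the distribution proportional to $e^{a\ell}\mu_{R^*}$. These distributions interpolate between $\mu_{R^*}$ and $\mu_{R_0}$.

Each of them is $\mu_A$ for some $A$ with $\|A\|\le2$. So each has class symmetry and, by the Brascamp–Lieb inequality, satisfies $\operatorname{Var}h\le2\mathbb E\|\nabla h\|^2$. Applying this to powers of $h-\mathbb Eh$ bounds the $L^4$ and $L^8$ norms of $h-\mathbb Eh$ by constant multiples of those of $\|\nabla h\|$. This has two consequences, both uniform in $n$ and $a$.

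- A centered Lipschitz function has $L^8$ norm at most a constant times its Lipschitz constant.
- For any symmetric matrix $N$, the centered form $\mathbf z^{\mathrm T}N\mathbf z-\mathbb E\,\mathbf z^{\mathrm T}N\mathbf z$ has $L^4$ norm $O(\|N\|_F)$.

*Step 5: from $R^*$ to $R_0$.* Under $\mu_{R^*}$, the $\mathbf z_i$ are exchangeable and sum to zero. So $\mathbb E^0\mathbf z_i^{\mathrm T}\mathbf z_j=kv_n\Pi_{ij}$, where $v_n\to v$ by Proposition 3 and the moment bounds. Expanding the log-determinant and $\operatorname{tr}B$, and using (10), gives

$$\mathbb E^0\ell=\frac k4\big(1-2v+o(1)\big)\delta^2+O(\rho/n).$$

For the variance, choose a diagonal matrix $D$ such that $\Delta'=\Delta-\Pi D\Pi$ has zero diagonal. Since $(\Pi D\Pi)_{ii}=(1-2/n)D_{ii}+\operatorname{tr}D/n^2$, this is possible with $\|D\|_F=O(\sqrt\rho/n)$. The matrix $\Delta'$ has zero row sums, and $\mathbf z^{\mathrm T}\Delta'\mathbf z$ has mean zero. Grouping pairs of index pairs by the size of their overlap gives

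$$\mathbb E^0(\mathbf z^{\mathrm T}\Delta'\mathbf z)^2=2\|\Delta'\|_F^2\;\mathbb E^0\big[(\mathbf z_1^{\mathrm T}\mathbf z_2)^2-2(\mathbf z_1^{\mathrm T}\mathbf z_2)(\mathbf z_1^{\mathrm T}\mathbf z_3)+(\mathbf z_1^{\mathrm T}\mathbf z_2)(\mathbf z_3^{\mathrm T}\mathbf z_4)\big].$$

The last expectation tends to $kv^2$, again by Proposition 3. Moreover, $\|B-\Delta'\|_F=o(\delta)+O(\sqrt\rho/n)$. Hence the variance of $\ell$ is $(kv^2/2+o(1))\delta^2+O(\rho/n)$.

By the moment bounds, this variance is also $O(\delta^2)$, and the third central moment is $O(\delta^3)$. Applying $e^x\ge1+x+x^2/2+x^3/6$ to $\ell-\mathbb E^0\ell$ gives

$$\log\frac{Q(R_0)}{Q(R^*)}=\log\mathbb E^0e^\ell\ge\frac k4\big(\theta^2-o(1)\big)\delta^2-O(\rho/n). \tag{11}$$

*Step 6: from $R_0$ to $R$.* For $\mathbf z\sim\mathcal N_R$, write $\mathbf z_i=\mathbf z_i^0+\bar{\mathbf z}$, where $\bar{\mathbf z}$ is the average of the $\mathbf z_i$. Then $\mathbf z^0\sim\mathcal N_{R_0}$. Gaussian regression gives

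$$n\bar{\mathbf z}=\mathbf u+\boldsymbol\xi,\qquad\mathbf u=\sum_jb_j\mathbf z_j^0,\qquad\mathbf b=R_0^+R\mathbf 1.$$

Here $\mathbf 1^{\mathrm T}\mathbf b=0$ and $\|\mathbf b\|^2=O(\rho)$. The residual $\boldsymbol\xi$ is centered and independent of $\mathbf z^0$, with $\mathbb E\|\boldsymbol\xi\|^2\le k\rho$.

Let $\mathbf g=\sum_i\nabla\phi(\mathbf z_i^0)$. Apply (3) at $\mathbf z^0$, and then Jensen's inequality with $\mathbf z^0\sim\mu_{R_0}$. This gives

$$\log Q(R)\ge\log Q(R_0)+\frac1n\mathbb E^1[\mathbf u^{\mathrm T}\mathbf g]-O(\rho/n).$$

Exchangeability and $\mathbf 1^{\mathrm T}\mathbf b=0$ give $\mathbb E^0[\mathbf u^{\mathrm T}\mathbf g]=0$. The derivative of $\mathbb E^a[\mathbf u^{\mathrm T}\mathbf g]$ in $a$ is the covariance of $\mathbf u^{\mathrm T}\mathbf g$ and $\ell$. The vectors $\mathbf u$ and $\mathbf g$ are centered, with Lipschitz constants $O(\sqrt\rho)$ and $O(\sqrt n)$. By Hölder's inequality, the covariance is $O(\delta\sqrt{\rho n})$. Therefore

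$$\log Q(R)\ge\log Q(R_0)-O\big((\delta^2+\rho)/\sqrt n\big). \tag{12}$$

The label term in Lemma 1 is at least a positive constant times $\rho$. Adding it to (11) and (12) gives, for large $n$ and some $c_3>0$,

$$\log p(\mathbf y)\ge\log p_n^*+c_3(\delta^2+\rho).$$

Since $p(\mathbf y)\le p_n^*$, we have $\delta=\rho=0$. Thus $R=R_0=R^*$. ■

## Appendix D. Fixed Dimension

This appendix proves Theorems 10 and 11.

### D.1 A Determinant Bound

The next lemma says that one nearly null vector forces a whole determinant to be small.

**Lemma 17** *Let $R$ be a squared-exponential Gram matrix in $\mathbb R^d$. Let $\sigma\ge1$, and let $\mathbf a\in\mathbb C^n$ satisfy $0<|a_i|\le\sigma$ and $\bar{\mathbf a}^{\mathrm T}R\mathbf a\le n$. Let $A=\operatorname{diag}(|a_i|)$. Then, for $0<\epsilon<1$,*

$$\det(I+ARA)\le\big(4\,\sigma^{(3+\epsilon)/2}\,\epsilon^{-d/2}\big)^n.$$

**Proof** Rescale so that $\vartheta=1$. Let $R^{[\beta]}$ be the Gram matrix with squared length-scale $\beta$. The entrywise square of $R^{[2]}$ is $R$. For $N=R^{[2]}+(\sigma A)^{-1}$, it follows that

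$$\big\|N^{1/2}\operatorname{diag}(\mathbf a)N^{1/2}\big\|_F^2=\sum_{ij}\bar a_iN_{ij}^2a_j=\bar{\mathbf a}^{\mathrm T}R\mathbf a+\sum_i\left(\frac{2|a_i|}\sigma+\frac1{\sigma^2}\right)\le4n.$$

The arithmetic–geometric mean inequality on the squared singular values gives $\det A\det N\le2^n$. Expand $\det N$ in the principal minors of $R^{[2]}$ and keep one term. For every set $S$, this gives

$$\det A_S\,\det R_S^{[2]}\le2^n\sigma^{n-|S|}. \tag{13}$$

We next change the length-scale. The Fourier representation of the kernel and the integral form of the Cauchy–Binet formula give

$$\beta^{-d|S|/2}\det R_S^{[\beta]}=\text{const}\cdot\int\left|\det\big(e^{\mathrm i\boldsymbol\omega_l^{\mathrm T}\mathbf x_j}\big)_{l,j\in S}\right|^2e^{-\beta\sum_l\|\boldsymbol\omega_l\|^2/2}\prod_{l\in S}\mathrm d\boldsymbol\omega_l.$$

This is log-convex in $\beta$. Write $1=2\eta+\epsilon(1-\eta)$, so that $(1-\epsilon)/2\le\eta\le1/2$. Hadamard's inequality gives $\det R_S^{[\epsilon]}\le1$, and hence

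$$\det R_S\le\big(\det R_S^{[2]}\big)^\eta\,\epsilon^{-dn/2}.$$

With (13), this yields

$$\det(ARA)_S\le(\det A_S)^{2-\eta}\big(2^n\sigma^{n-|S|}\big)^\eta\epsilon^{-dn/2}\le2^n\sigma^{(2-\eta)n}\epsilon^{-dn/2}.$$

Summing over the $2^n$ sets $S$ proves the lemma. ■

### D.2 Proof of Theorem 10

Write $\mathbf z=R^{1/2}\mathbf w$, where $\mathbf w$ is standard Gaussian on $H^n$. For each of the $k$ classes $c$ not observed at input $i$, define the margin $u_{ic}=\sigma(\mathbf y_i-\mathbf e^c)^{\mathrm T}\mathbf z_i$. The $i$th likelihood is $1/(1+\sum_ce^{-u_{ic}})$.

Let $\psi(u)=\log(1+u)$ for $u\ge0$, and $\psi(u)=u$ for $u<0$. Let $\hat{\mathbf w}$ maximize the strongly concave function $\sum_{i,c}\psi(u_{ic})-\|\mathbf w\|^2/2$. Denote its margins by $\hat u_{ic}$, with positive and negative parts $\hat u_{ic}^\pm$. Define

$$\alpha_{ic}=\frac1{1+\hat u_{ic}^+},\qquad\alpha_i=\sum_c\alpha_{ic},\qquad\boldsymbol\beta_i=\sum_c\alpha_{ic}(\mathbf y_i-\mathbf e^c).$$

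Stationarity gives $\hat{\mathbf w}=\sigma R^{1/2}\boldsymbol\beta$, so

$$\|\hat{\mathbf w}\|^2=\sigma^2\boldsymbol\beta^{\mathrm T}R\boldsymbol\beta=\sum_{i,c}\alpha_{ic}\hat u_{ic}\le nk-\sum_{i,c}\hat u_{ic}^-. \tag{14}$$

Let $\mathcal E$ be the symmetric set of $\mathbf w$ on which $|u_{ic}|\le1/\alpha_i$ for all $i$ and $c$. On $\mathcal E+\hat{\mathbf w}$, we have $u_{ic}\ge-1-\hat u_{ic}^-$. The joint likelihood there is at least $(Ce)^{-n}\exp(-\sum\hat u_{ic}^-)$. Fact 4 of Appendix A.1 and (14) now give

$$p(\mathbf y)\ge(Ce^C)^{-n}P(\mathcal E). \tag{15}$$

Let $\zeta=e^{2\pi\mathrm i/C}$ and $a_i=(\sigma/2C)\sum_{c=1}^C\zeta^c\beta_i^c$. Dividing by the power of $\zeta$ for the observed class and taking real parts gives the first of the bounds

$$\frac{1-\cos(2\pi/C)}{2C}\,\sigma\alpha_i\le|a_i|\le\sigma.$$

The second follows from $\alpha_i\le k$. The Cauchy–Schwarz inequality and (14) give $\bar{\mathbf a}^{\mathrm T}R\mathbf a\le\sigma^2\boldsymbol\beta^{\mathrm T}R\boldsymbol\beta/4C\le n$. So Lemma 17 applies.

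By the lower bound on $|a_i|$, there is $b>0$, depending only on $C$, such that $\mathcal E$ holds whenever each of the $k$ orthonormal coordinates of every $|a_i|\mathbf z_i$ lies in $[-b,b]$. Hence $P(\mathcal E)\ge P(\|\mathbf g\|_\infty\le b)^k$, where $\mathbf g\sim\mathcal N(\mathbf 0,ARA)$.

Weighting the law of $\mathbf g$ by $e^{-\|\mathbf g\|^2/2}\le1$ gives $\det(I+ARA)^{-1/2}$ times a centered Gaussian law with covariance at most $I$. By Anderson's inequality,

$$P(\|\mathbf g\|_\infty\le b)\ge\det(I+ARA)^{-1/2}\,P(|g_0|\le b)^n,\qquad g_0\sim\mathcal N(0,1).$$

Combining this with (15) and Lemma 17 proves the theorem. ■

### D.3 A Periodic Design

We need weighted points that annihilate all frequencies below a radius $r$, while frequencies of norm about $r/2$ suffice for interpolation. Designs that are complete intersections of hyperplane families have this property.

**Lemma 18** *For every $d$ and every $h>\frac14+\frac1{12d}$, there are a finite set $X\subset[0,2\pi)^d$, non-zero real weights $w_{\mathbf x}$, a radius $r>0$ and a set $\mathcal B\subset\mathbb Z^d$ with $|\mathcal B|=|X|$, such that:*

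*(a) $\sum_{\mathbf x\in X}w_{\mathbf x}e^{\mathrm i\mathbf j^{\mathrm T}\mathbf x}=0$ for all $\mathbf j\in\mathbb Z^d$ with $\|\mathbf j\|<r$;*

*(b) the matrix $(e^{\mathrm i\mathbf j^{\mathrm T}\mathbf x})_{\mathbf j\in\mathcal B,\,\mathbf x\in X}$ is non-singular;*

*(c) the average of $(\|\mathbf j\|+\sqrt d)^2$ over $\mathcal B$ is at most $hr^2$.*

**Proof** Fix $\epsilon>0$. The Euclidean norm of $\boldsymbol\xi$ is proportional to the average of $|\boldsymbol\omega^{\mathrm T}\boldsymbol\xi|$ over unit vectors $\boldsymbol\omega$. Rational approximation of this average gives a finite set $\Omega\subset\mathbb Z^d\setminus\{\mathbf 0\}$ such that the sum of segments $Z=\sum_{\boldsymbol\omega\in\Omega}[-\boldsymbol\omega,\boldsymbol\omega]$ lies between centered balls of radii $r_0$ and $(1+\epsilon)r_0$.

For an integer $q$, and for $a\le d$ and $l\le q$, define

$$g_{al}(\mathbf x)=\prod_{\boldsymbol\omega\in\Omega}\big(\cos\boldsymbol\omega^{\mathrm T}\mathbf x-\cos\varphi_{al\boldsymbol\omega}\big),\qquad P_a=\prod_{l=1}^qg_{al}.$$

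Choose the phases so that they and $\pi$ are linearly independent over the rationals. Each $P_a$ is a Laurent polynomial in $\zeta_b=e^{\mathrm ix_b}$, with Newton polytope $qZ$.

A factor vanishes exactly when $\boldsymbol\zeta^{\boldsymbol\omega}=e^{\pm\mathrm i\varphi}$. Factors that vanish together have linearly independent vectors $\boldsymbol\omega$, since an integer relation among the vectors would give one among the phases and $\pi$. So at a common zero of the $P_a$, exactly one factor of each $P_a$ vanishes. Such a zero is simple and has all $|\zeta_b|=1$. Let $X$ be the corresponding set of real points.

The face polynomial of $P_a$ in direction $\boldsymbol\xi$ is a monomial times the factors with $\boldsymbol\omega\perp\boldsymbol\xi$. Any $d$ such vectors are dependent, so the face polynomials have no common zero. Theorem 13 gives (a), with $w_{\mathbf x}=1/\det(\partial P_a/\partial x_b)$ and $r=dqr_0$.

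For $\mathbf l\in\{1,\dots,q\}^d$, let $X_{\mathbf l}$ be the set of common zeros of $g_{1l_1},\dots,g_{dl_d}$. These sets partition $X$. Each has the same size

$$m=2^d\sum_{\boldsymbol\omega_1,\dots,\boldsymbol\omega_d\in\Omega}|\det(\boldsymbol\omega_1,\dots,\boldsymbol\omega_d)|,$$

which does not depend on $q$.

The product $\prod_a\prod_{l<l_a}g_{al}$ is non-zero on $X_{\mathbf l}$, and it vanishes on $X_{\mathbf l'}$ unless $\mathbf l'\ge\mathbf l$ in every coordinate. Multiply it by $m$ Lagrange polynomials for $X_{\mathbf l}$, each of degree less than $m$ in $\boldsymbol\zeta$. Over all $\mathbf l$, this gives $|X|$ functions whose matrix of values on $X$ is block triangular and non-singular.

By multilinearity of the determinant, we can choose one monomial from each function and keep the matrix non-singular. Let $\mathcal B$ be the set of their exponents, so that (b) holds. The exponents chosen for $\mathbf l$ have norm at most $(1+\epsilon)r_0\sum_al_a+m$.

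As $q\to\infty$, the average in (c) divided by $r^2$ therefore has upper limit at most

$$(1+\epsilon)^2\,\mathbb E\left(\frac1d\sum_{a=1}^dU_a\right)^2=(1+\epsilon)^2\left(\frac14+\frac1{12d}\right),$$

where the $U_a$ are independent and uniform on $[0,1]$. Take $\epsilon$ small and then $q$ large. ■

### D.4 Proof of Theorem 11

The upper bound follows from Theorem 10. For the lower bound, fix $h$ and a design from Lemma 18, and fix $0<\epsilon<1$. Scale the weights so that $0<w_0\le|w_{\mathbf x}|\le1/2$.

The inputs are $\mathbf x+2\pi\mathbf l$, for $\mathbf x\in X$ and $\mathbf l\in\{1,\dots,N\}^d$, so $n=N^d|X|$. Extend the weights periodically to $\mathbf w\in\mathbb R^n$. An input is in the first class exactly when its weight is positive. Choose the length-scale by $\vartheta^2r^2=4(1+\epsilon)\log\sigma$. The spectral density of the kernel is then

$$S(\boldsymbol\omega)=(\vartheta^2/2\pi)^{d/2}\,\sigma^{-2(1+\epsilon)\|\boldsymbol\omega\|^2/r^2}.$$

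The Gram matrix is block Toeplitz. Its symbol, for $\boldsymbol\xi\in[0,1]^d$, is

$$T(\boldsymbol\xi)_{\mathbf x\mathbf x'}=\sum_{\mathbf j\in\mathbb Z^d}S(\boldsymbol\xi+\mathbf j)\,e^{\mathrm i(\boldsymbol\xi+\mathbf j)^{\mathrm T}(\mathbf x-\mathbf x')}.$$

As $N\to\infty$, Fejér's theorem gives

$$\frac{\mathbf w^{\mathrm T}R\mathbf w}n\to\frac1{|X|}\sum_{\mathbf j\in\mathbb Z^d}S(\mathbf j)\left|\sum_{\mathbf x\in X}w_{\mathbf x}e^{\mathrm i\mathbf j^{\mathrm T}\mathbf x}\right|^2.$$

By (a), the limit is $o(\sigma^{-2})$ as $\sigma\to\infty$. For each large $\sigma$, we can thus choose $N$ with $\sigma^2\mathbf w^{\mathrm T}R\mathbf w\le n$.

The matrix $R$ is a compression of multiplication by $T$. Jensen's inequality, applied to each of its eigenvectors, gives the Szegő bound $\log\det R\ge N^d\int\log\det T(\boldsymbol\xi)\,\mathrm d\boldsymbol\xi$. Every term of $T$ is positive semi-definite, so we may keep only those with $\mathbf j\in\mathcal B$. By (b) and (c),

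$$\frac1n\log\det R\ge-2(1+\epsilon)h\log\sigma-O(1), \tag{16}$$

where the constant depends on neither $\sigma$ nor $N$.

Let $g_i=f_i^1-f_i^2$, so that $\mathbf g\sim\mathcal N(\mathbf 0,2\sigma^2R)$. For $w_0\le\alpha\le1/2$, we have $s(u)\le\min(1,e^u)\le e^{\alpha u-w_0|u|}$. Apply this to each margin with $\alpha=|w_i|$. Then use Hölder's inequality, and bound the density of $\mathbf g$ by its maximum:

$$p(\mathbf y)\le\mathbb Ee^{\mathbf w^{\mathrm T}\mathbf g-w_0\|\mathbf g\|_1}\le e^{\sigma^2\mathbf w^{\mathrm T}R\mathbf w/\epsilon}\left(\mathbb Ee^{-w_0\|\mathbf g\|_1}\right)^{1-\epsilon}\le e^{n/\epsilon}\left[\frac{(2/w_0)^n}{\sqrt{\det(4\pi\sigma^2R)}}\right]^{1-\epsilon}.$$

With (16), this gives

$$\mathcal L_d(\sigma)\ge(1-\epsilon)\big(1-(1+\epsilon)h\big)\log\sigma-O(1).$$

Divide by $\log\sigma$ and let $\sigma\to\infty$. Then let $\epsilon\to0$ and $h\to\frac14+\frac1{12d}$. ■
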